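# VARYING DEGREE POLYNOMIAL REGRESSION: A SHORT PROOF OF THE RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Polynomial regression, sieve, uniform strong law, bracketing, self-normalization, M-estimator.

## SUMMARY

Wolfinger and Gallant (1989) found an almost sure rate of convergence, in a Sobolev-type norm, for polynomial regression estimators whose degree grows with the sample size. They assume a beta design, moment, Lipschitz and identification conditions on the objective function, and an entropy constraint on the degree. We give a short proof under the same assumptions. The only results it takes from probability are Markov's inequality, the Borel–Cantelli lemma and the ordinary strong law. It also removes a power of $n$ from their uniform strong law, and it needs only two moments of the envelope and one of the Lipschitz coefficient. Their bound on the in-sample error, for convex objectives under score, curvature and design conditions, is obtained from one convexity inequality and two second moments.

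## 1. Introduction.

Consider the regression model

$$y_t=g^0(x_t)+e_t,\qquad 1\le t\le n.$$

The pairs $(e_t,x_t)$ are iid, $x_t$ is beta$(a,b)$ on $\mathcal X=(0,1)$, and $e_t$ is independent of $x_t$ with distribution function $\mathcal P$. Wolfinger and Gallant (1989), henceforth WG, estimate $g^0$ by minimizing a sample objective over polynomials of growing degree. Their main result, Theorem 3.4, is an almost sure rate for this estimator. Its difficulty lies in their Theorem 3.3, a uniform strong law with a rate. Their Theorem 3.7 bounds the error at the design points. We prove all three without using any of their lemmas.

WG obtain the uniform law by the methods of Pollard (1984) and Severini and Wong (1987). They rescale the objective, symmetrize with random signs, and apply Hoeffding's inequality conditionally on the sample. They must then control two further events, one for the empirical envelope and one for a random covering number. The familiar alternative is to truncate the objective and apply Hoeffding's inequality on a fixed net. That still requires a truncation estimate and an almost sure bound for the sample mean of a Lipschitz coefficient that changes with $n$.

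Two devices make these steps unnecessary. First, we replace the objective on each covering ball by its supremum over the ball. The Lipschitz coefficient then enters only through its expectation. Second, we subtract the squared envelope inside the exponential moment. This gives an exponential bound with no boundedness assumption, and leaves a single iid average for the ordinary strong law.

Neither device is new. The first is the bracketing of Blum (1955) and DeHardt (1971). The second is self-normalization in the form of Bercu and Touati (2008) and Delyon (2009); Catoni (2012) uses a related scalar inequality. Closest to our probability estimate is Haddouche and Guedj (2023), whose bound for a finite class is of the same type as Lemma 3.2 below followed by a union bound.

Other uniform bounds under few moments pursue different or sharper conclusions with heavier tools. Oliveira and Thompson (2017) combine self-normalization with chaining. Eshima, Esposito and Paudice (2026) use an entropy method and Rademacher complexity for one-sided bounds. Nguyen, Westerhout and Guo (2026) use a uniform law of the iterated logarithm for a fixed class. Our contribution is to combine the two elementary devices into a complete proof of WG's rate theorem.

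We turn to the framework. Let $\varphi_j$ be the orthonormal polynomial of degree $j-1$ for the beta$(a,b)$ law, and put $h=\max(a,b,1/2)$. The classical bound for normalized Jacobi polynomials is

$$\sup_{x\in\mathcal X}|\varphi_j(x)|=O(j^{h-1/2})\tag{1.1}$$

(Szegő, 1975, Theorem 7.32.1 and formula (4.3.3)). It is not needed for Theorems 3.3 and 3.4. For $g=\sum_j\theta_j\varphi_j$, the norms of Cox (1988) are

$$\|g\|_{2k}^2=\|\theta\|_{2k}^2=\sum_j j^{2k}\theta_j^2 ,$$

and $\|\cdot\|$ denotes the Euclidean norm. Throughout, $g^0=\sum_j\theta_j^0\varphi_j$ with $\|g^0\|_{2m}<\infty$, and $m>\ell\ge h+1/2$.

Let $p_n\le n$ be nondecreasing, let $\varphi(x)=(\varphi_1(x),\dots,\varphi_{p_n}(x))'$, and set

$$\Theta_n=\{\theta\in\mathbb R^{p_n}:\|\theta\|_{2\ell}\le B_0\},\qquad B_0=\|g^0\|_{2\ell}+1 .$$

These sets are compact and convex, and they increase with $n$ when vectors are padded with zeros. The vector $\theta_n^0$ of the first $p_n$ coefficients of $g^0$ belongs to $\Theta_n$. Write $g_n^0=\varphi'\theta_n^0$.

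The objective $s(y,x,g)$ is real valued and continuous, and $s(\theta)$ stands for the function $(e,x)\mapsto s(g^0(x)+e,x,\varphi(x)'\theta)$. By continuity, suprema over $\theta$ reduce to countable suprema and are measurable. We write $\mathcal E$ for expectation over $(e,x)$, $\mathcal E_{\mathcal P}$ for expectation over the errors alone, and $\mathcal E_n$ for the sample mean. Let $\hat\theta_n$ be a measurable minimizer of $\mathcal E_ns(\theta)$ on $\Theta_n$, and let $\theta_n^*$ minimize $\mathcal Es(\theta)$ there. The estimator is $\hat g_n=\varphi'\hat\theta_n$. In $\mathcal Es(\hat\theta_n)$, the expectation is taken before $\hat\theta_n$ is substituted.

Finally, let $\Phi$ be the matrix with rows $\varphi(x_t)'$, $1\le t\le n$. WG have the standing design assumption

$$\lambda_{\max}\big[(\Phi'\Phi/n)^{-1}\big]\le\Lambda<\infty\quad\text{for all }n.\tag{1.2}$$

We need it only for Theorem 3.5 and its applications. It is to hold for almost every design sequence, and $\Lambda$ may depend on the sequence. The relation $a_n\approx b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

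**EXAMPLE (M-estimator).** Let $\hat\theta_n$ minimize $\sum_t\rho(y_t-\varphi(x_t)'\theta)$ on $\Theta_n$. Suppose that $\rho$ is twice continuously differentiable and that, with $\Psi=\rho'$,

$$0<\rho''\le\kappa<\infty,\qquad \mathcal E\Psi(e)=0,\qquad \mathcal E\Psi(e)^2<\infty .$$

This covers least squares with centered errors of finite variance. It also covers WG's choice $\rho(u)=\log\cosh(u/2)$ whenever $\mathcal E\Psi(e)=0$, with no moment condition on $e$. Let $p_n\approx n^\alpha$ with $\alpha>0$. Then:

(a) If $\alpha<1/(4\ell+1)$, then $\|\hat g_n-g^0\|_{2\ell}\to0$ a.s.

(b) If $\alpha<1/(4m+1)$, then $\|\hat g_n-g^0\|_{2\ell}=O(n^{-\alpha(m-\ell)})$ a.s.

(c) If $1/(2m-2h-1)\le\alpha<1/(2h+1)$ and (1.2) holds, then $\sum_t[\hat g_n(x_t)-g^0(x_t)]^2=O_p(p_n)$, conditionally on the design.

WG's exponents for (a) and (b) are smaller than $1/(4\ell+2)$ and $1/(4m+2)$ respectively, so these statements contain theirs. In their numerical case ($m=3$, $\ell=2$, $h=1/2$, eight error moments), they allow $\alpha$ up to $11/244$, while (b) allows any $\alpha<1/13$.

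Section 2 records the assumptions and Section 3 the results. The example is treated in Section 4, and the theorems are proved in Section 5.

## 2. The assumptions.

We keep WG's labels. The S conditions concern the objective, and the P conditions concern growth rates. Constants do not depend on $n$.

**ASSUMPTION S1.** For some $r>2+1/\ell$ and $R<\infty$, we have $\mathcal E\sup_{\theta\in\Theta_n}|s(\theta)|^r\le R$ for every $n$.

**ASSUMPTION S2.** There are positive measurable functions $m_n(e,x)$ with

$$|s(\theta_1)-s(\theta_2)|\le m_n\|\theta_1-\theta_2\|\qquad(\theta_1,\theta_2\in\Theta_n),\tag{2.1}$$

and $\mathcal Em_n^q\le M_n^q<\infty$ for some $q\ge r$ and positive numbers $M_n$.

**ASSUMPTION S3.** For some positive numbers $L_n=L(\ell,p_n)$,

$$\|\hat g_n-g_n^0\|_{2\ell}^2=O(L_n)\big\{\mathcal Es(\hat\theta_n)-\mathcal Es(\theta_n^*)+\mathcal E(g^0-g_n^0)^2\big\}\quad\text{a.s.}$$

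**ASSUMPTION S4.** The objective is differentiable and convex in $g$.

**ASSUMPTION S5.** Let $X_n(e,x)$ be the value of $\partial s/\partial g$ at $(g^0(x)+e,x,g_n^0(x))$, and let $\mu_n(x)=\mathcal E_{\mathcal P}X_n(e,x)$. There are finite constants $v$ and $c_L$ such that, for every $n$,

$$\sup_x\mathcal E_{\mathcal P}X_n(e,x)^2\le v,\qquad \sup_x\mu_n(x)^2\le c_L\sup_x[g^0(x)-g_n^0(x)]^2 .$$

**ASSUMPTION S6.** There are positive $a_0,b_0,c$, with $q_0=\mathcal P(a_0)-\mathcal P(-a_0)>0$, for which the following holds. If $|e|<a_0$, $|z|<b_0$, $x\in\mathcal X$ and $\theta\in\Theta_n$, then $\partial^2s/\partial g^2$ exists at $(g^0(x)+e,x,\varphi(x)'\theta-z)$ and is at least $c$.

**ASSUMPTION P1.** $p_n\approx n^\alpha$ for some $0<\alpha<1$.

Let $H(\delta,\Theta_n)$ be the logarithm of the least number of closed Euclidean balls of radius $\delta$, centered in $\Theta_n$, that cover $\Theta_n$. Given $\epsilon_n>0$, write $H_n=H(2\epsilon_n/M_n,\Theta_n)$.

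**ASSUMPTION P2.** $\epsilon_n\approx n^{-\beta}$ for some $0<\beta<1/2$, and $H_n-n\epsilon_n^2+(1+\eta)\log n$ is bounded above for some $\eta>0$.

**ASSUMPTION P3.** For some $\gamma>0$: (i) $L_n\epsilon_nn^{(1+\gamma)/r}$ has a finite limit; (ii) $p_n^{2m}\epsilon_nn^{(1+\gamma)/r}\to\infty$.

**ASSUMPTION P4.** $\alpha\ge1/(2m-2h-1)$.

**ASSUMPTION P5.** $p_nB(p_n)/n\to0$, where $B(p)=\sum_{j\le p}\sup_x\varphi_j(x)^2$.

Of S1, S2 and P2 we use only the following consequence.

**CONDITION U.** The bound (2.1) holds, and

$$V:=\sup_n\mathcal E\sup_{\theta\in\Theta_n}s(\theta)^2<\infty,\qquad \mathcal Em_n\le M_n<\infty,\qquad \sum_n\exp(H_n-n\epsilon_n^2)<\infty .$$

**REMARK 2.1.** The two moment bounds follow from S1 and S2 by Jensen's inequality. Under P2 the terms of the series are $O(n^{-1-\eta})$.

## 3. Statement of the main results.

**LEMMA 3.1.**

(i) *For $0\le k\le m$, $\|g^0-g_n^0\|_{2k}\le p_n^{k-m}\|g^0\|_{2m}$. In particular, $\mathcal E(g^0-g_n^0)^2=O(p_n^{-2m})$.*

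(ii) *$\sup_x[g^0(x)-g_n^0(x)]^2=O(p_n^{2h-2m})$.*

(iii) *There is a positive constant $A$ with $|g^0(x)-\varphi(x)'\theta|\le A$ for all $n$, $x$ and $\theta\in\Theta_n$.*

PROOF. For (i), use $j^{2k}\le p_n^{2k-2m}j^{2m}$ for $j>p_n$, and orthonormality when $k=0$. By (1.1) and the Cauchy–Schwarz inequality, there is a constant $C$ such that

$$\Big(\sum_{j>p}\theta_j\varphi_j(x)\Big)^2\le C\|\theta\|_{2k}^2\sum_{j>p}j^{2h-1-2k}\qquad(k>h).$$

Take $k=m$, $p=p_n$ for (ii), and $k=\ell$, $p=0$ for (iii). ∎

**LEMMA 3.2.** *Let $f$ and $F$ be measurable functions of $(e,x)$ with $|f|\le F$ and $\mathcal EF^2\le V<\infty$. For every $\epsilon>0$,*

$$P\big\{\mathcal E_nf-\mathcal Ef>\epsilon(1+V+\mathcal E_nF^2)\big\}\le\exp(-n\epsilon^2).$$

PROOF. For real $u$ we have $\exp(u^2-u)\ge1-u+u^2>0$ and $(1-u+u^2)(1+u+u^2)=1+u^2+u^4\ge1$. Hence $\exp(u-u^2)\le1+u+u^2$. Taking $u=\epsilon f$ gives

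$$\mathcal E\exp(\epsilon f-\epsilon^2F^2)\le1+\epsilon\,\mathcal Ef+\epsilon^2V\le\exp(\epsilon\,\mathcal Ef+\epsilon^2V).$$

By independence, $W=\exp\{n\epsilon[\mathcal E_nf-\mathcal Ef-\epsilon(V+\mathcal E_nF^2)]\}$ has mean at most one. The event in question is $\{W>\exp(n\epsilon^2)\}$, so Markov's inequality applies. ∎

Put

$$D_n=\sup_{\theta\in\Theta_n}|\mathcal E_ns(\theta)-\mathcal Es(\theta)| .$$

The next two theorems contain WG's theorems with the same numbers.

**THEOREM 3.3.** *Under Condition U,*

$$\limsup_{n\to\infty}D_n/\epsilon_n\le5+2V\quad\text{a.s.}$$

*In particular, under S1–S2 and P1–P2, $D_n=o(\epsilon_nn^{(1+\gamma)/r})$ a.s. for every $\gamma>0$.*

**COROLLARY.** *Under Condition U, $0\le\mathcal Es(\hat\theta_n)-\mathcal Es(\theta_n^*)\le2D_n=O(\epsilon_n)$ a.s.*

PROOF. The two minimizing properties give

$$\mathcal Es(\theta_n^*)\le\mathcal Es(\hat\theta_n)\le\mathcal E_ns(\hat\theta_n)+D_n\le\mathcal E_ns(\theta_n^*)+D_n\le\mathcal Es(\theta_n^*)+2D_n.\qquad∎$$

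**THEOREM 3.4.** *Under Condition U and S3,*

$$\|\hat g_n-g^0\|_{2\ell}=O\big([L_n(\epsilon_n+p_n^{-2m})]^{1/2}\big)+O(p_n^{\ell-m})\quad\text{a.s.}\tag{3.1}$$

*In particular, under S1–S3 and P1–P3,*

$$\|\hat g_n-g^0\|_{2\ell}=o\big([L(\ell,p_n)\,\epsilon_n\,n^{(1+\gamma)/r}]^{1/2}\big)+O(p_n^{\ell-m})\quad\text{a.s.},\tag{3.2}$$

*and the right side tends to zero.*

The last theorem contains WG's Theorem 3.7, which also assumes S1–S3, P2 and P3.

**THEOREM 3.5.** *Under (1.2), S4–S6, P1, P4 and P5,*

$$\sum_{t=1}^n[\hat g_n(x_t)-g_n^0(x_t)]^2=O_p(p_n),$$

*both conditionally on the design and unconditionally. The same holds with $g^0$ in place of $g_n^0$.*

## 4. Application to the example.

Subtracting a term free of $\theta$ does not change the estimator (compare Huber, 1967). We may therefore take $s(y,x,g)=\rho(y-g)-\rho(y-g^0(x))$, so that

$$s(\theta)=\rho(e+u)-\rho(e),\qquad u=g^0(x)-\varphi(x)'\theta .$$

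Lemma 3.1 gives $|u|\le A$. The function $G(e)=|\Psi(e)|+\kappa A$ is square integrable and bounds $|\Psi|$ on $[e-A,e+A]$.

We begin with Condition U. The mean value theorem gives $|s(\theta)|\le AG$, and it gives (2.1) with $m_n=G\|\varphi(x)\|$. Since $\mathcal E\|\varphi(x)\|^2=p_n$, we may take $M_n=(p_n\mathcal EG^2)^{1/2}$. Cut $[-B_0,B_0]^{p_n}$ into cubes of diameter at most $\delta$, and choose a point of $\Theta_n$ in each cube that meets it. This shows that

$$H(\delta,\Theta_n)\le p_n\log(1+2B_0\sqrt{p_n}/\delta).$$

For $\epsilon_n=n^{-\beta}$ we obtain $H_n=O(n^\alpha\log n)$. Condition U thus holds whenever $0<\beta<(1-\alpha)/2$.

Assumption S4 holds because $\rho$ is convex. In S5 we have $X_n=-\Psi(e+g^0-g_n^0)$, so we can take $v=\mathcal EG^2$. Since $\mathcal E\Psi(e)=0$ and $|\Psi'|\le\kappa$, we can take $c_L=\kappa^2$. For S6, choose $a_0$ with $q_0>0$, put $b_0=1$, and let $c$ be the minimum of $\rho''(w)$ over $|w|\le a_0+A+1$.

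With these constants, Taylor's theorem and $\mathcal E\Psi(e)=0$ give

$$\tfrac12cq_0u^2\le\mathcal E_{\mathcal P}s(\theta)\le\tfrac12\kappa u^2 .$$

Integrating over $x$ and using orthonormality, we get

$$\tfrac12cq_0\|\hat\theta_n-\theta_n^0\|^2\le\mathcal Es(\hat\theta_n),\qquad \mathcal Es(\theta_n^*)\le\mathcal Es(\theta_n^0)\le\tfrac12\kappa\,\mathcal E(g^0-g_n^0)^2 .$$

As $\|\theta\|_{2\ell}^2\le p_n^{2\ell}\|\theta\|^2$ on $\mathbb R^{p_n}$, Assumption S3 holds with $L_n=p_n^{2\ell}$.

Now (3.1) reads

$$\|\hat g_n-g^0\|_{2\ell}=O\big(n^{\alpha\ell-\beta/2}+n^{-\alpha(m-\ell)}\big)\quad\text{a.s.},\qquad 0<\beta<(1-\alpha)/2 .$$

If $\alpha<1/(4\ell+1)$, some admissible $\beta$ exceeds $2\ell\alpha$, which proves (a). If $\alpha<1/(4m+1)$, then $\beta=2m\alpha$ is admissible, which proves (b). Finally, (1.1) gives $B(p)=O(p^{2h})$, so P5 holds for $\alpha<1/(2h+1)$. Theorem 3.5 then gives (c).

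**REMARK 4.1.** Counting cubes replaces the ellipsoid entropy bound proved in WG's appendix.

## 5. Proof of main theorems.

Theorem 3.3 is Lemma 3.2 applied to finitely many suprema, and Theorem 3.4 follows by substitution into S3, as in WG. The proof of Theorem 3.5 is independent of both.

**PROOF OF THEOREM 3.3.** Let $F=\sup_n\sup_{\theta\in\Theta_n}|s(\theta)|$. The sets $\Theta_n$ increase, so $\mathcal EF^2=V$ by monotone convergence.

Write $\Theta_n$ as a union of $\exp(H_n)$ nonempty sets of diameter at most $4\epsilon_n/M_n$. For each such set $C$ and each sign $\sigma\in\{-1,1\}$, form the function

$$f=\sup_{\theta\in C}\sigma s(\theta).$$

Then $|f|\le F$, and (2.1) gives

$$\sigma s(\theta)\le f\le\sigma s(\theta)+4\epsilon_nm_n/M_n\qquad(\theta\in C).$$

Apply $\mathcal E_n$ to the left inequality and $\mathcal E$ to the right. Since $\mathcal Em_n\le M_n$, we obtain $\sigma[\mathcal E_ns(\theta)-\mathcal Es(\theta)]\le\mathcal E_nf-\mathcal Ef+4\epsilon_n$. Therefore

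$$D_n\le4\epsilon_n+\max_f(\mathcal E_nf-\mathcal Ef),$$

where the maximum is over at most $2\exp(H_n)$ functions. By Lemma 3.2,

$$P\big\{D_n>\epsilon_n(5+V+\mathcal E_nF^2)\big\}\le2\exp(H_n-n\epsilon_n^2).$$

The right side is summable, so almost surely only finitely many of these events occur. The strong law gives $\mathcal E_nF^2\to V$ a.s., which proves the first assertion. The second follows from Remark 2.1, because $n^{(1+\gamma)/r}\to\infty$. ∎

**PROOF OF THEOREM 3.4.** Inserting the Corollary and Lemma 3.1(i) into S3 gives

$$\|\hat g_n-g_n^0\|_{2\ell}^2=O\big(L_n(\epsilon_n+p_n^{-2m})\big)\quad\text{a.s.}$$

Lemma 3.1(i) also gives $\|g_n^0-g^0\|_{2\ell}=O(p_n^{\ell-m})$, and (3.1) follows by the triangle inequality. Under P3(ii), $\epsilon_n+p_n^{-2m}=o(\epsilon_nn^{(1+\gamma)/r})$, which gives (3.2). Its two terms tend to zero by P3(i) and P1. ∎

**PROOF OF THEOREM 3.5.** Condition on the design. Let

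$$d=\Phi(\hat\theta_n-\theta_n^0),\qquad \Pi=\Phi(\Phi'\Phi)^{-1}\Phi' .$$

The sum to be bounded is $\|d\|^2$. We have $\Pi d=d$ and $\sum_t\Pi_{tt}=p_n$, and (1.2) gives $\Pi_{tt}\le\Lambda B(p_n)/n$. Let $\xi$ be the vector with entries $\xi_t=X_n(e_t,x_t)$. Let $J$ be the diagonal matrix with entries $J_t=1\{-a_0<e_t\le a_0\}$, which are independent with mean $q_0$.

The function $g\mapsto s(y_t,x_t,g)-cJ_tg^2/2$ is convex on the interval $\{\varphi(x_t)'\theta:\theta\in\Theta_n\}$. When $J_t=0$, this is S4. When $|e_t|<a_0$, it is S6 with $z=0$. The case $e_t=a_0$ follows by continuity of $s$, since pointwise limits preserve convexity. The tangent inequality at $g_n^0(x_t)$ is therefore

$$s(y_t,x_t,\hat g_n(x_t))-s(y_t,x_t,g_n^0(x_t))\ge\xi_td_t+\tfrac12cJ_td_t^2 .$$

The left sides have a nonpositive sum, because $\theta_n^0\in\Theta_n$. Hence

$$\tfrac12c\,d'Jd\le-\xi'd\le\|\Pi\xi\|\,\|d\| .$$

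Put $\Delta=\Pi(J-q_0I)\Pi$. Then $d'Jd=q_0\|d\|^2+d'\Delta d$ and $|d'\Delta d|\le(\operatorname{tr}\Delta^2)^{1/2}\|d\|^2$. It follows that

$$\|d\|\le\frac{4}{cq_0}\|\Pi\xi\|\qquad\text{whenever }\operatorname{tr}\Delta^2\le q_0^2/4 .\tag{5.1}$$

Independence of the errors gives the two second moments

$$\mathcal E_{\mathcal P}\operatorname{tr}\Delta^2=\sum_{t,u}\Pi_{tu}^2\operatorname{Cov}(J_t,J_u)\le\sum_t\Pi_{tt}^2\le\Lambda p_nB(p_n)/n,$$

$$\mathcal E_{\mathcal P}\|\Pi\xi\|^2=\sum_t\Pi_{tt}\operatorname{Var}\xi_t+\|\Pi\,\mathcal E_{\mathcal P}\xi\|^2\le vp_n+c_L\,n\sup_x[g^0(x)-g_n^0(x)]^2 .$$

The first tends to zero by P5. For the second, Lemma 3.1(ii), P1 and P4 give

$$n\sup_x[g^0(x)-g_n^0(x)]^2=O(n^{1-\alpha(2m-2h)})=O(1).\tag{5.2}$$

So the second is at most $C_1p_n$, with $C_1$ independent of the design. By (5.1) and Markov's inequality, for every $K>0$,

$$\limsup_{n\to\infty}P\big(\|d\|^2>Kp_n\mid\{x_t\}\big)\le\frac{16\,C_1}{c^2q_0^2K}.$$

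This is the conditional assertion. Conditional probabilities are at most one, so the reverse Fatou lemma gives the same bound unconditionally. By (5.2), $g_n^0$ may be replaced by $g^0$. ∎

**REMARK 5.1.** The bound on $\|\Pi\xi\|$ and the use of observations with small errors to supply curvature follow WG and Yohai and Maronna (1979). Comparing objective values, in place of solving first order conditions, is also standard; see Hjort and Pollard (1993) and van de Geer (2000). The saving here comes from the fact that S6 supplies curvature along the whole segment from $\theta_n^0$ to $\hat\theta_n$. We therefore need no preliminary consistency result, and $\hat\theta_n$ may lie on the boundary of $\Theta_n$.

## REFERENCES

Bercu, B., and A. Touati (2008) "Exponential Inequalities for Self-Normalized Martingales with Applications," *The Annals of Applied Probability* 18, 1848–1869.

Blum, J. R. (1955) "On the Convergence of Empiric Distribution Functions," *The Annals of Mathematical Statistics* 26, 527–529.

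Catoni, O. (2012) "Challenging the Empirical Mean and Empirical Variance: A Deviation Study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1148–1185.

Cox, D. D. (1988) "Approximation of Least Squares Regression on Nested Subspaces," *The Annals of Statistics* 16, 713–732.

DeHardt, J. (1971) "Generalizations of the Glivenko–Cantelli Theorem," *The Annals of Mathematical Statistics* 42, 2050–2055.

Delyon, B. (2009) "Exponential Inequalities for Sums of Weakly Dependent Variables," *Electronic Journal of Probability* 14, 752–779.

Eshima, H., A. R. Esposito, and A. Paudice (2026) "A One-Sided McDiarmid-Type Inequality for Heavy Tails via Reverse KL Tensorization," arXiv:2610.21103.

Haddouche, M., and B. Guedj (2023) "PAC-Bayes Generalisation Bounds for Heavy-Tailed Losses through Supermartingales," *Transactions on Machine Learning Research*; arXiv:2210.00928.

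Hjort, N. L., and D. Pollard (1993) "Asymptotics for Minimisers of Convex Processes," preprint; arXiv:1107.3806.

Huber, P. J. (1967) "The Behavior of Maximum Likelihood Estimates under Nonstandard Conditions," *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* 1, 221–233.

Nguyen, H. D., J. Westerhout, and X. Guo (2026) "On Rates of Convergence for Sample Average Approximations without Smoothness," arXiv:2604.25153.

Oliveira, R. I., and P. Thompson (2017) "Sample Average Approximation with Heavier Tails I: Non-asymptotic Bounds with Weak Assumptions and Stochastic Constraints," arXiv:1705.00822.

Pollard, D. (1984) *Convergence of Stochastic Processes.* New York: Springer.

Severini, T. A., and W. H. Wong (1987) "Convergence Rates of Maximum Likelihood and Related Estimates in General Parameter Spaces," manuscript, University of Chicago.

Szegő, G. (1975) *Orthogonal Polynomials*, 4th ed. Providence: American Mathematical Society.

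van de Geer, S. (2000) *Empirical Processes in M-Estimation.* Cambridge: Cambridge University Press.

Wolfinger, R. D., and A. R. Gallant (1989) "Varying Degree Polynomial Regression I. Rates of Convergence," manuscript, SAS Institute and North Carolina State University.

Yohai, V. J., and R. A. Maronna (1979) "Asymptotic Behavior of M-Estimators for the Linear Model," *The Annals of Statistics* 7, 258–268.
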